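# The Error Ratios of the DFP and BFGS Methods Can Tend to Zero Arbitrarily Slowly

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be three times continuously differentiable near a minimizer $x^*\in R^n$ with positive definite Hessian. Dennis and Moré characterized the superlinear convergence of quasi-Newton methods by the convergence to zero of a certain quotient, and asked for an estimate of that quotient. We show that for the DFP and BFGS methods, and their convex combinations, no rate is valid for all starting data.

Given any positive sequence $\eta_k\to0$, there are starting data, arbitrarily close to $x^*$ and its inverse Hessian, for which convergence is Q-superlinear but neither the Dennis–Moré quotient nor the ratio of successive errors is $O(\eta_k)$. With unit steps this holds whenever $n\ge2$ and $f'''(x^*)\ne0$. With exact line searches it holds whenever $n\ge3$ and $f'''(x^*)$ lies outside a proper algebraic set determined by the Hessian. Both bounds on $n$ are best possible. For each $n\ge3$, one uniformly convex quartic polynomial serves for both step rules and every sequence $\{\eta_k\}$.

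## 1. Introduction.

Let $f:R^n\to R$ be of class $C^3$ near a point $x^*$ at which $F=\nabla f$ vanishes and $F'(x^*)$ is positive definite. We study the iteration

$$x_{k+1}=x_k-\lambda_kH_kFx_k,\qquad H_{k+1}=U(H_k,s_k,y_k),\tag{1.1}$$

where $s_k=x_{k+1}-x_k$, $y_k=Fx_{k+1}-Fx_k$, and

$$U(H,s,y)=\frac{ss^T}{s^Ty}+(1-\phi)\Big(H-\frac{Hyy^TH}{y^THy}\Big)+\phi\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big).\tag{1.2}$$

Here $\phi\in[0,1]$ is fixed. The value $\phi=0$ gives the Davidon–Fletcher–Powell (DFP) method and $\phi=1$ gives the BFGS method. We consider *unit steps*, $\lambda_k=1$, and *exact line searches*, in which $\lambda_k$ is the least positive number with $s_k^TFx_{k+1}=0$.

Powell [10] proved superlinear convergence of the DFP method with exact line searches, and Broyden, Dennis and Moré [1] treated unit steps. Dennis and Moré [3] unified these results by relating the two quotients

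$$Q_k=\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|},\qquad D_k=\frac{\|[H_k^{-1}-F'(x^*)]s_k\|}{\|s_k\|}.$$

They showed that $D_k\to0$, and deduced that $\lambda_k\to1$ and $Q_k\to0$. They then asked whether some quasi-Newton method satisfies an estimate of the type

$$D_k=O(\|Fx_{k-\nu}\|)\tag{1.3}$$

with a fixed lag $\nu$; see [3, (5.1)].

For exact line searches, Schuller [14] and Ritter [12] obtained estimates of this kind for $Q_k$ under additional assumptions on the iterates. Yuan [16] and Liu, Li and Wen [8] showed that no Q-order above one can be guaranteed. Xu and Hu [15] disproved the estimate $Q_k=O(\|x_{k-2}-x^*\|)$ for $n=3$. In these counterexamples the function is built around a prescribed sequence of iterates.

Our purpose is to show that the limits in [3] admit no rate at all, and that no special function is needed. For a given $f$ with nonzero third derivative (unit steps, $n\ge2$) or generic third derivative (exact line searches, $n\ge3$), every proposed rate fails for suitable starting data.

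The construction starts from an example of Powell, reported in [3, Section 4], in which an error in the matrix survives because the steps never probe it. We keep such an error hidden for as long as we please, and then expose it in one slow step. The cubic terms of $f$ leave behind a new error, which can be hidden in turn. Xu and Hu [15] use a related cycle, of fixed length, in which they leave and restore an invariant plane by modifying the function.

Section 2 reduces the problem to two or three variables. Section 3 treats unit steps, and Section 4 treats exact line searches and gives the polynomial example. In Section 5 we compare the results with earlier work.

## 2. Reduction to Few Variables.

We use the Euclidean norm and the operator norm it induces. The iteration is invariant under affine changes of variables, which alter $Q_k$ and $D_k$ by bounded factors. We therefore assume that $x^*=0$ and $F'(0)=I$. Then

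$$Fx=x+T(x,x)+o(\|x\|^2),$$

where $T=\frac12f'''(0)$ is a symmetric trilinear form and $T(x,x)$ is the vector representing $T(x,x,\cdot)$. The same letter will denote the restriction of $T$ to a subspace $R^m$.

An *$\varepsilon$-run* consists of vectors $g_k\in R^m$, symmetric matrices $H_k$ and numbers $\lambda_k>0$ with the following properties. It stops only if some $g_k$ is zero. With

$$r_k=\|g_k\|,\quad E_k=I-H_k,\quad s_k=-\lambda_kH_kg_k,\quad y_k=g_{k+1}-g_k,$$

it satisfies

$$\|E_k\|\le\varepsilon,\qquad r_k\le\varepsilon,\tag{2.1}$$

$$\|y_k-s_k+T(g_k,g_k)\|\le\varepsilon r_k^2,\tag{2.2}$$

$$\|H_{k+1}-U(H_k,s_k,y_k)\|\le\varepsilon r_k.\tag{2.3}$$

Finally, $\lambda_k=1$ or $s_k^Tg_{k+1}=0$, according to the step rule. We also put

$$u_k=\frac{g_k}{r_k},\qquad p_{k+1}=\frac{H_ku_k}{\|H_ku_k\|},\qquad \sigma_{k+1}=r_k,\qquad \rho_k=\frac{r_{k+1}}{r_k}.$$

Throughout, $\varepsilon$ is sufficiently small. Constants in $O(\cdot)$ are independent of $\varepsilon$, $k$ and the run, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. When discussing one step we omit the index $k$ and write $+$ for $k+1$.

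**Lemma 2.1** *For $k\ge1$, every $\varepsilon$-run satisfies*

$$r_k=O(\varepsilon\sigma_k),\qquad E_kp_k=\sigma_k[T(p_k,p_k)+O(\varepsilon)].\tag{2.4}$$

*At each step there is a $\vartheta\in[0,2r^{-2}]$ such that, for unit vectors $z,z'\perp p_+$,*

$$z^TE_+z'=z^TEz'+\vartheta\,(z^THg_+)(z'^THg_+)+O(\varepsilon r).\tag{2.5}$$

*With exact line searches,*

$$\lambda=1+u^TEu+O(\|Eu\|^2+r).\tag{2.6}$$

*Proof:* By (2.2), $g_+=g-\lambda Hg+O(r^2)$. An exact line search therefore gives $\lambda=u^THu/\|Hu\|^2+O(r)$, which implies (2.6). For either step rule it follows that $r_+=O(\varepsilon r)$.

Since $U(H,s,y)y=s$, (2.1)–(2.3) give $E_+s=-T(g,g)+O(\varepsilon r^2)$. Now $s=-\|s\|p_+$, $\|s\|=r(1+O(\varepsilon))$ and $u=p_++O(\varepsilon)$, so (2.4) follows. Finally, (2.5) follows from (1.2) and (2.3) with $\vartheta=(1-\phi)/y^THy$, because $z^Ts=z^THg=0$. ∎

We shall choose $p_0$ and $\sigma_0$ so that (2.4) also holds for $k=0$.

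A *family* is a collection of $\varepsilon$-runs parametrized by a compact connected metric space, such that $(g_k,H_k)$ is continuous on the set where $g_0,\dots,g_k\ne0$. A continuous nonvanishing quantity has constant sign on a family. We shall repeatedly use the following fact.

*If a continuous function $\psi$ on a family takes every value in $[a,b]$, then on some subfamily its range is exactly $[a,b]$.*

Otherwise no connected subset of $\psi^{-1}[a,b]$ meets both $\psi^{-1}(a)$ and $\psi^{-1}(b)$. By the cut wire theorem [9, Theorem 5.2], $\psi^{-1}[a,b]$ then splits into two disjoint closed sets, one containing each of these fibers. This disconnects the family.

The next lemma produces families from the actual iteration in any dimension.

**Lemma 2.2** *Let $m\le n$ and $0<\mu<\frac12$. Let $\varepsilon$ be sufficiently small, and let $\hat r>0$ be sufficiently small in terms of $\varepsilon$. Suppose that $\hat H_0$ is symmetric of order $m$ with $\|I-\hat H_0\|\le2\varepsilon^4$, and that $\hat g_0(\theta)$, for $\theta$ in a compact interval, is a continuous arc of vectors of length $\hat r$ in $R^m$.*

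*Then there is a family of $\varepsilon$-runs whose initial pairs are exactly the pairs $(\hat g_0(\theta),\hat H_0)$. To each nonterminating member corresponds a nonterminating run of (1.1), with $H_0=\hat H_0\oplus(1-\mu)I$ and the same $\lambda_k$, for which*

$$\|x_k\|=O(2^{-k}\hat r),\qquad Q_k\asymp\rho_k,\qquad \rho_k=O(D_k+2^{-k}).\tag{2.7}$$

*Proof:* In this proof $g_k=Fx_k$, $r_k$, $H_k$, $s_k$ and $y_k$ refer to (1.1), hats mark the $\varepsilon$-run, and constants may depend on $\mu$. We start from

$$g_0=(\hat g_0(\theta),\zeta),\qquad \zeta\in R^{n-m},\quad\|\zeta\|\le2\hat r^{7/4},$$

which determines $x_0$ near $0$. Let $P_k$ be the orthogonal projector onto the invariant subspace $V_k$ of the $m$ largest eigenvalues of $H_k$, and let $Z_k=I-P_k$. Call the index $k$ *confined* if $\|Z_kg_k\|\le r_k^{7/4}$.

We first show by induction that, as long as all earlier indices are confined, the eigenvalues of $H_k$ are within $\varepsilon^3$ of $1$ on $V_k$ and within $\varepsilon^3$ of $1-\mu$ on $V_k^\perp$. If this holds at a confined index, then $Hg=g+O(\varepsilon^3r)$. By Taylor's formula the step is well defined, depends continuously on $(g,H)$, and satisfies

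$$\lambda=1+O(\varepsilon^3),\quad r_+=O(\varepsilon^3r),\quad y-s=-T(g,g)+O(\varepsilon^3r^2),\quad Zs,\,Zy=O(r^{7/4}).\tag{2.8}$$

The matrix $W=U(H,Ps,Py)$ is block diagonal and agrees with $H$ on $V^\perp$. It differs by $O(r)$ from $U(H,Ps,Ps)$. An update with $y=s$ does not increase the distance from the identity (Fletcher [4]). Indeed, for $\phi=1$ it compresses $H-I$ to $s^\perp$, for $\phi=0$ it compresses $H^{-1}-I$, and the other cases follow by convexity. We apply this to the block on $V$.

The map $U$ is smooth, homogeneous of degree zero in $(s,y)$, and equivariant under the reflection $P-Z$, which fixes $H$. Its diagonal blocks are therefore even functions of $(Zs,Zy)$. Hence $H_+-W$ has off-diagonal blocks $O(r^{3/4})$ and diagonal blocks $O(r^{3/2})$. The two eigenvalue bounds thus deteriorate by $O(r^{3/4})$, and $P_+=P+O(r^{3/4})$. These errors sum to $O(\hat r^{3/4})$, which completes the induction.

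We next find a connected set of runs with every index confined. If $n=m$, all runs qualify. Otherwise, (2.8) gives at a confined index

$$Z_+g_+=\mu Zg+O(\varepsilon^3r^{7/4}).$$

So if $\frac12r^{7/4}\le\|Zg\|\le r^{7/4}$, the next index is not confined, and $Z_0Z_+g_+$ has positive inner product with $Z_0Zg$. Put

$$\chi_k=\min\{1,\max\{0,\,2-2\|Z_kg_k\|r_k^{-7/4}\}\},$$

$$\Psi(\theta,\zeta)=\sum_{k\ge0}\chi_0\cdots\chi_{k-1}(1-\chi_k)Z_0Z_kg_k.$$

The $k$th term is taken to be zero unless $g_0,\dots,g_k\neq0$ and $\chi_0\cdots\chi_{k-1}>0$. It is bounded by $\chi_0\cdots\chi_{k-1}r_k$, and $r_k$ decreases geometrically. Hence each term is continuous and the series converges uniformly.

If some $\chi_k<1$, the series has either one nonzero term or two with positive inner product. Thus every index is confined at a zero of $\Psi$. Moreover $\Psi(\theta,\zeta)=\zeta$ when $\|\zeta\|=2\hat r^{7/4}$. By the Leray–Schauder continuation principle [7], a continuous map with these boundary values has a compact connected set of zeros that meets every value of $\theta$. This set is our parameter space.

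It remains to project these runs to $R^m$. Let $S:V\to V_+$ be the isometry $P_+(PP_+P|_V)^{-1/2}$. Then $PS=I+O(r^{3/2})$ and $ZS=O(r^{3/4})$. Since the next index is confined, $Zg_+=O(r^{3/4}r_+)$. Therefore

$$S^TH_+S=W|_V+O(r^{3/2}),\qquad S^Tg_+=Pg_++O(r^{3/2}r_+).\tag{2.9}$$

With exact line searches and $g_+\neq0$, the angle between $S^Tg_+$ and $Ps$ is $\pi/2+O(r^{3/2})$. In that case we compose $S$ with the small rotation, in the plane of these two vectors, that makes the angle exactly $\pi/2$. This preserves (2.9).

Let $J_0$ be the inclusion of $R^m$ and let $J_{k+1}=S_kJ_k$, so that $J_k=J_0+O(\hat r^{3/4})$. Define $\hat g_k=J_k^Tg_k$ and $\hat H_k=J_k^TH_kJ_k$. Then

$$\hat s_k=J_k^Ts_k,\qquad \hat y_k=J_k^Ty_k+O(r_k^{5/2}),\qquad \hat r_k\asymp r_k,$$

and (2.8), (2.9) give (2.1)–(2.3). The construction is continuous wherever the gradients are nonzero.

The first two assertions of (2.7) are now clear. For the third, observe that

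$$(H^{-1}-I)s=-\lambda g_++(\lambda-1)s+O(r^2),$$

and that the second term on the right is zero or orthogonal to the first. ∎

## 3. Slow Convergence with Unit Steps.

Assume that $\lambda_k=1$, $n\ge2$ and $T\ne0$. Choose a plane $R^2$ on which $T(x,x,x)$ is not identically zero. This cubic vanishes on at most three lines, so the plane has an orthonormal basis with

$$T(e_1,e_1,e_1)<0,\qquad T(e_2,e_2,e_2)\ne0.$$

For an $\varepsilon$-run in this plane, let $w_k$ be $p_k$ turned counterclockwise through a right angle. Let $\omega_k$ be the distance from $p_k$ to $\{\pm e_1,\pm e_2\}$, and put

$$\alpha=p^TEp,\quad\gamma=w^TEp,\quad\ell=w^TEw,\quad t=\frac{w^Tu}{p^Tu},\quad q=\gamma+\ell t.$$

The number $\ell$ is the error that we shall hide. By (2.4), $\gamma=O(\sigma)$. If $\omega=O(\varepsilon)$, then also $|\alpha|\asymp\sigma$, and $\alpha$ has the sign of $T(p,p,p)$.

By (2.2), $g_+=Eg+O(r^2)$. So if $g=\xi(p+tw)$ with $|t|\le1$, then

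$$g_+=\xi[(\alpha+\gamma t)p+qw+O(\varepsilon\sigma)].\tag{3.1}$$

We say that a family is *at rest* at step $k$ if $g_0,\dots,g_k\ne0$ and $p_k^Tu_k\ne0$ throughout, the range of $q_k/\sigma_k$ is $[-1,1]$, and

$$\ell_k>0,\qquad \omega_k+(\sigma_k/\ell_k)^{1/2}<\varepsilon.\tag{3.2}$$

The *signature* at step $k$ is the pair of signs of $\alpha_k$ and $p_k^Tu_k$. Our first lemma shows that rest can be prolonged.

**Lemma 3.1** *There is a constant $\kappa>0$ such that the following holds on any family at rest at step $k$. We have $\rho_k\asymp\sigma_k$ and $\ell_{k+1}=\ell_k+O(\sigma_k)$, and the sum in (3.2) does not increase. The signature $(\tau,\tau')$ becomes $(\tau\tau',\tau)$, and $t_{k+1}$ takes every value in $[-\kappa,\kappa]$. Some subfamily is at rest at step $k+1$.*

*Proof:* Since $t=(q-\gamma)/\ell=O(\sigma/\ell)=O(\varepsilon^2)$, (3.1) gives

$$g_+=\xi[\alpha p+qw+O(\varepsilon\sigma)].$$

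Hence $\rho\asymp\sigma$. Also $Eu=O(\sigma)$, so $p_+=\tau'p+O(\sigma/\ell)$. These formulas give the new signature. They also give $t_+=q/\alpha+O(\varepsilon)$, which yields $\kappa$.

Since $\|E\|=O(\ell)$, (2.5) gives $\ell_+=\ell+O(\sigma)$. The first term of the sum in (3.2) increases by $O(\sigma/\ell)$. The second is at least halved, because $\sigma_+=O(\varepsilon\sigma)$. So the sum does not increase.

Finally, $q_+/\sigma_+=t_+\ell_+/\sigma_++O(1)$ and $\ell_+/\sigma_+>\varepsilon^{-2}$. Thus $q_+/\sigma_+$ takes every value in $[-1,1]$. ∎

We now expose the hidden error and return to rest along the other axis.

**Lemma 3.2** *Let a family be at rest at step $k$ with $\alpha_k<0$. For arbitrarily large $j$ there is a subfamily, at rest at step $j+2$ with $\alpha_{j+2}<0$, on which*

$$\rho_{j+1}\asymp\ell_k,\qquad \rho_i=O(\ell_k)\quad(k\le i\le j),\qquad \ell_{j+2}\le\ell_k/2.$$

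*Proof:* Apply Lemma 3.1 at steps $k,\dots,j-1$. Then $\ell_j\asymp\ell_k$, and $t_j$ takes every value in $[-\kappa,\kappa]$. By compactness, $\omega_j\le\varepsilon'$ for some $\varepsilon'<\varepsilon$ independent of $j$. The signature runs through the cycle

$$(-,+)\to(-,-)\to(+,-)\to(-,+),$$

so we may take $j$ arbitrarily large with signature $(-,-)$.

Relabel step $j$ as step $0$, write $\ell=\ell_0$, and put $d=(-\alpha_0/\ell)^{1/2}$. Then $\sigma_0\asymp\ell d^2$, and $d\to0$ uniformly as $j\to\infty$. Assume that $d\le\varepsilon$. Pass to a subfamily on which $\theta=t_0/d$ has range $[\frac12,2]$ or $[-2,-\frac12]$. We choose between the two below.

We have $g_0=\xi(p_0+\theta d\,w_0)$ with $\xi<0$, and (3.1) gives

$$g_1=\xi\ell d\,[(-d+O(\varepsilon d))p_0+(\theta+O(d))w_0].$$

Consequently $\rho_0\asymp\ell d$, and

$$u_1=-(\operatorname{sgn}\theta)\Big(w_0-\frac d\theta\,p_0\Big)+O(\varepsilon d),\qquad p_1=-(p_0+\theta d\,w_0)+O(\varepsilon d).$$

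Choose the sign of $\theta$ so that $T(u_1,u_1,u_1)<0$. Writing $u_1=hp_1+h'w_1$, we obtain

$$h=d\,(|\theta|-|\theta|^{-1}+O(\varepsilon)),\qquad |h'|=1+O(d^2).\tag{3.3}$$

By (2.5), $\ell_1=\ell(1+O(d))$. Since $p_1$ is near $-p_0$, we have $\alpha_1>0$ and $\alpha_1\asymp\sigma_1$. As $\gamma_1=O(\sigma_1)$ and $\sigma_1=O(\ell d^2)$, it follows that

$$\text{both eigenvalues of }E_1\text{ are at least }\alpha_1/2.\tag{3.4}$$

Next, $E_1u_1=\ell_1h'w_1+O(\sigma_1)$. Therefore $\rho_1=\ell(1+O(d))$, and this is the slow step. The same formula gives

$$u_2=h'w_1+O(d^2),\qquad p_2=u_1+O(\varepsilon d),\qquad t_2=hh'+O(\varepsilon d).$$

In particular $\alpha_2<0$ and $\omega_2\le\varepsilon'+O(d)$.

Since $w_2=\pm p_1+O(d)$, (2.5) gives $\ell_2=O(\ell d^2)$, which implies the last assertion of the lemma. On the other hand $\vartheta\ge0$, so (2.5) and (3.4) give $\ell_2\ge\alpha_1/4$. Because $\sigma_2=\rho_0\sigma_1$, we conclude that

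$$\sigma_2/\ell_2=O(\ell d)=O(\varepsilon d).$$

Thus (3.2) holds at step $2$ if $j$ is large.

By (3.3), $t_2$ has opposite signs at $|\theta|=\frac12$ and $|\theta|=2$, and $|t_2|\ge d$ at both. Hence $q_2/\sigma_2=t_2\ell_2/\sigma_2+O(1)$ takes every value in $[-1,1]$, and some subfamily is at rest. ∎

**Theorem 3.3** *Let $f$ be as in Section 1, with $n\ge2$ and $f'''(x^*)\ne0$. Let $\phi\in[0,1]$ and $\lambda_k\equiv1$. Every neighborhood of $F'(x^*)^{-1}$ contains a symmetric positive definite $H_0$ with the following property. For every positive sequence $\eta_k\to0$ there are points $x_0$, arbitrarily near $x^*$, for which (1.1) is well defined, does not terminate, converges Q-superlinearly to $x^*$, and satisfies*

$$\limsup_{k\to\infty}\frac{Q_k}{\eta_k}=\limsup_{k\to\infty}\frac{D_k}{\eta_k}=\infty.\tag{3.5}$$

*Proof:* Put $p_0=e_1$ and $\sigma_0=\varepsilon^7$. Define the symmetric matrix $E_0$ by

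$$E_0p_0=\sigma_0T(p_0,p_0),\qquad e_2^TE_0e_2=\varepsilon^4.$$

Apply Lemma 2.2, with $\mu$ small, to $\hat H_0=I-E_0$ and the arc

$$\hat r\,(e_1\cos\theta+e_2\sin\theta),\qquad|\theta|\le\varepsilon^2,$$

where $\hat r\le\varepsilon^8$ is as small as we please. Then (2.4) and (3.2) hold for $k=0$, and $q_0/\sigma_0=\varepsilon^{-3}\tan\theta+O(1)$. So a subfamily is at rest at step $0$ with $\alpha_0<0$.

Now apply Lemma 3.2 repeatedly. At the $i$th application, $\ell_k$ has a positive minimum on the current family, and this minimum is fixed before $j$ is chosen. We can therefore take $j$ so large that

$$\rho_{j+1}\ge i\,(\eta_{j+1}+2^{-j})$$

on the next subfamily. The subfamilies are nested and compact, so they have a common member. It does not terminate, and $\rho_k\to0$ along it because $\ell$ is at least halved at each application. The theorem follows from (2.7). ∎

## 4. Extension to Exact Line Searches.

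With exact line searches, consecutive steps are nearly orthogonal. A run at rest will alternate between two directions, and the error will be hidden in a third.

We assume that there are unit vectors $b,v_1,v_2$ with $b\perp v_1,v_2$ and $0<|v_1^Tv_2|<1$ such that, for $i=1,2$,

$$T(b,b,b)=T(b,v_i,v_i)=0,\qquad T(v_i,v_i,v_i)\,T(b,b,a_i)\,T(b,a_i,a_i)\ne0.\tag{4.1}$$

Here $a_i$ is a unit vector in the plane of $v_1,v_2$ orthogonal to $v_i$. On that plane the quadratic form $T(b,\cdot,\cdot)$ is nonzero and has two distinct null lines. Hence $T(b,v_i,a_i)\neq0$ as well.

**Lemma 4.1** *If $n\ge3$, such vectors exist for every $T$ outside a proper algebraic set.*

*Proof:* The forms for which they exist make up a semialgebraic set, so it suffices to show that this set is dense.

After a small perturbation, the restriction of $T$ to $R^3$ defines a nonsingular plane cubic. Such a curve has nine complex inflection points, so one of them is real. Choose an orthonormal basis in which $e_3$ is this point and $e_1,e_3$ span its tangent. Then $T_{333}=T_{133}=T_{113}=0$.

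Perturb again so that $T_{123}$, $T_{223}$ and $T_{233}$ are nonzero. Take $b=e_3$, $v_1=e_1$, and $v_2$ parallel to $(T_{223},-2T_{123},0)$. All the requirements now hold, except possibly $T(v_i,v_i,v_i)\ne0$. A small change in $T_{111}$ secures these. ∎

We work in the space $R^3$ spanned by $b,v_1,v_2$. Since $u_k\perp p_k$, the vectors $p_k$, $u_k$ and $w_k=p_k\times u_k$ are orthonormal. In this section we put

$$q=w^TEu,\qquad\ell=w^TEw.$$

**Lemma 4.2** *The plane $p_+^\perp$ has an orthonormal basis $\tilde p,\tilde w$, depending continuously on $p,u,H$, such that*

$$p_+=u+O(\sigma+|q|),\qquad\tilde p=p+O(\sigma),\qquad\tilde w=w+O(|q|),\tag{4.2}$$

$$g_+=r(\tilde\beta\tilde p+\tilde q\tilde w),\qquad\tilde\beta=\sigma[T(p,p,u)+O(\varepsilon)],\qquad\tilde q=q+O(\varepsilon|q|+\varepsilon\sigma).\tag{4.3}$$

*If $g_+\ne0$, put $(c,d)=(\tilde\beta,\tilde q)/\rho$. Then $u_+=c\tilde p+d\tilde w$ and $w_+=d\tilde p-c\tilde w$. Moreover, for some $\tilde\ell=\ell+O(q^2)$,*

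$$q_+=-cd\tilde\ell\,(1+O(\varepsilon))+\sigma[cd\,T(p,p,p)+(d^2-c^2)T(p,p,w)+O(\varepsilon)],\tag{4.4}$$

$$\ell_+=c^2\tilde\ell+\sigma[d^2\,T(p,p,p)-2cd\,T(p,p,w)+O(\varepsilon)]+O(q_+^2),\tag{4.5}$$

$$u_+^TE_+u_+=d^2\tilde\ell+O(\sigma+\rho^2).\tag{4.6}$$

*Proof:* Write $Hu=-\beta p+hu-qw$. Here $h=1+O(\varepsilon)$, and $\beta=\sigma[T(p,p,u)+O(\varepsilon)]$ by (2.4). Let $\tilde w$ and $\tilde p$ be the unit vectors along $hw+qu$ and $p-(p^Tp_+)p_+$. They are orthogonal to each other and to $p_+$, and (4.2) holds.

We have $\tilde p^Tu=\beta(1+O(\varepsilon))$ and $\tilde w^Tu=q(1+O(\varepsilon))$. Since $g_+=g+s+O(r^2)$ is orthogonal to $s$, (4.3) follows. The formula for $w_+$ holds because $(\tilde p,p_+,\tilde w)$ has the orientation of $(p,u,w)$.

Direct expansion gives $\tilde\ell:=\tilde w^TE\tilde w=\ell+O(q^2)$, and (2.4) gives $E\tilde p=\sigma[T(p,p)+O(\varepsilon)]$. These determine the form $E$ on $p_+^\perp$, and hence its entries in the basis $u_+,w_+$.

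Put $q^\circ=w_+^TEu_+=-w_+^THu_+$. By (2.5), replacing $E$ by $E_+$ changes the three entries in (4.4)–(4.6) by $O(\rho^2|q^\circ|)$, $O(\rho^2|q^\circ|^2)$ and $O(\rho^2)$ respectively, apart from terms $O(\varepsilon r)$. This proves (4.4)–(4.6). ∎

Let $\|T\|$ be the maximum of $|T|$ on triples of unit vectors, and set

$$\kappa=|v_1^Tv_2|/|a_1^Tv_2|,\qquad K=(\kappa+2)\|T\|.$$

A family is now *at rest* at step $k$ if $g_0,\dots,g_k\ne0$ and $\ell_k\ne0$ throughout, the range of $q_k/\sigma_k$ is $[-K,K]$, and

$$\operatorname{dist}(b_k,\pm b)+(\sigma_k/|\ell_k|)^{1/2}+|\ell_k|^{1/3}\le\varepsilon,\tag{4.7}$$

$$\operatorname{dist}(w_k,\pm v_i)+(\sigma_k/|\ell_k|)^{1/2}\le2\sqrt\varepsilon.\tag{4.8}$$

Here $b_k$ is one of $p_k,u_k$, and $i$ is $1$ or $2$. Both choices are the same throughout the family.

At rest, $p$ and $u$ are within $O(\sqrt\varepsilon)$ of $\pm b$ and $\pm a_i$, in some order. So $|T(p,p,u)|\asymp1$ by (4.1), and (4.3) shows that

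$$\rho\asymp\sigma,\qquad d/c\ \text{ takes every value in }[-\kappa-1,\kappa+1].\tag{4.9}$$

**Lemma 4.3** *Let a family be at rest at step $k$. For arbitrarily large $j$ there is a subfamily, at rest at step $j+3$, on which*

$$\rho_{j+1}\asymp|\lambda_{j+1}-1|\asymp|\ell_k|,\qquad \rho_k,\dots,\rho_{j+2}=O(|\ell_k|),\qquad|\ell_{j+3}|\le|\ell_k|/2.$$

*Proof:* We first show that rest can be prolonged. By (4.9), there is a subfamily on which $(d/c)\ell/\sigma$ has range $[-\|T\|-2,\|T\|+2]$. On it $d=O(\sigma/|\ell|)$, and Lemma 4.2 gives

$$q_+/\sigma=-(d/c)\ell/\sigma-T(p,p,w)+O(\varepsilon),\qquad\ell_+=\ell+O(\sigma),$$

$$(p_+,u_+,w_+)=(u,\pm p,\pm w)+O(\sigma/|\ell|).$$

Thus $q_+/\sigma$ takes every value in $[-1,1]$. Since $\sigma_+=O(\varepsilon\sigma)$, the quotient $q_+/\sigma_+$ takes every value in $[-K,K]$. The term $(\sigma/|\ell|)^{1/2}$ in (4.7) and (4.8) is at least halved, while the other terms increase by $O(\sigma/|\ell|)$. So a subfamily is at rest at the next step, with the roles of $p$ and $u$ exchanged.

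Repeating this, we reach an arbitrarily late step $j$ at which $b_j=u_j$, $|\ell_j|\asymp|\ell_k|$ and $\sigma_j\le\ell_j^2$. Relabel it as step $0$ and write $\ell=\ell_0$. By symmetry we may suppose that $i=1$.

The vector $u_1=c_0\tilde p_0+d_0\tilde w_0$ lies within $O(\varepsilon)$ of $b^\perp$, and $\tilde p_0,\tilde w_0$ lie within $O(\sqrt\varepsilon)$ of $\pm a_1,\pm v_1$. By (4.9) and the definition of $\kappa$, the line of $u_1$ sweeps past the line of $v_2$. We may therefore pass to a subfamily on which

$$u_1=\pm(v_2\cos\theta+a_2\sin\theta)+O(\varepsilon),\tag{4.10}$$

where $\theta$ is continuous with range $[-\sqrt\varepsilon,\sqrt\varepsilon]$. On this subfamily $|c_0|\asymp|d_0|\asymp1$. We follow it for three steps.

By (4.4)–(4.6),

$$q_1=-c_0d_0\ell(1+O(\varepsilon)),\quad\ell_1=c_0^2\ell(1+O(\varepsilon)),\quad u_1^TE_1u_1=d_0^2\ell(1+O(\varepsilon)).$$

Hence (4.3) and (2.6) give $\rho_1\asymp|\lambda_1-1|\asymp|\ell|$. This is the slow step.

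Next, $c_1=O(\sigma_1/|\ell|)$ and $c_1d_1=d_1^2\tilde\beta_1/\tilde q_1$. Substituting in (4.4), and using $c_0u_1+d_0w_1=\tilde p_0$, we find

$$q_2=\sigma_1\Big[\frac{c_0}{d_0}T(p_1,p_1,u_1)+T(p_1,p_1,w_1)+O(\varepsilon)\Big]=\frac{\sigma_1}{d_0}\,[T(p_1,p_1,\tilde p_0)+O(\varepsilon)].$$

Since $p_1=\pm b+O(\varepsilon)$ and $T(b,b,a_1)\neq0$, it follows that $|q_2|\asymp\sigma_1$. Since $T(b,b,b)=0$, (4.5) gives $\ell_2=O(\varepsilon\sigma_1)$.

Now $\sigma_2=\rho_0\sigma_1=O(\sigma_0\sigma_1)$. By (4.3), $\rho_2\asymp\sigma_1$ and $c_2=O(\sigma_2/\sigma_1)$, so that $c_2\tilde\ell_2=O(\varepsilon\sigma_2)$. Consequently

$$q_3=\sigma_2[T(p_2,p_2,w_2)+O(\varepsilon)],\qquad\ell_3=\sigma_2[T(p_2,p_2,p_2)+O(\varepsilon)].$$

By (4.2) and the bounds on $c_1,c_2$, the following hold with errors $O(|\ell|)$:

$$p_2=u_1,\qquad w_2=\pm u_0,\qquad u_3=\pm u_0,\qquad w_3=\pm u_1.$$

All signs are constant on the subfamily. With (4.1) and (4.10), this yields

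$$q_3=\pm\sigma_2[2\theta\,T(b,v_2,a_2)+O(\varepsilon)],\qquad|\ell_3|\asymp\sigma_2.$$

In particular $\ell_3=O(\ell^2)$, which gives the last assertion of the lemma.

Finally, $\sigma_3=\rho_1\sigma_2\asymp|\ell|\sigma_2$ and $|\ell|\le\varepsilon^3$. So $q_3/\sigma_3$ takes every value in $[-K,K]$. With $b_3=u_3$, the left side of (4.7) at step $3$ is at most

$$\operatorname{dist}(u_0,\pm b)+O(|\ell|^{1/2})\le\operatorname{dist}(u_0,\pm b)+|\ell|^{1/3}\le\varepsilon.$$

The left side of (4.8), with $i=2$, is at most $\sqrt\varepsilon+O(\varepsilon)$. Hence a subfamily is at rest at step $3$. ∎

**Theorem 4.4** *Let $f$ be as in Section 1, with $n\ge3$, and let $\phi\in[0,1]$. Suppose that, in coordinates with $F'(x^*)=I$, there are vectors as in (4.1); by Lemma 4.1 this excludes at most a proper algebraic set of third derivatives. Then the conclusion of Theorem 3.3 holds for (1.1) with exact line searches, and the same runs satisfy*

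$$\limsup_{k\to\infty}|\lambda_k-1|/\eta_k=\infty.$$

*Proof:* Put $p_0=b$ and $\sigma_0=\varepsilon^7$. Define the symmetric matrix $E_0$ by

$$E_0b=\sigma_0T(b,b),\qquad z^TE_0z=\varepsilon^4(v_1^Tz)^2\quad(z\perp b).$$

Apply Lemma 2.2 to $I-E_0$ and the arc $\hat r(a_1\cos\theta+v_1\sin\theta)$, $|\theta|\le\varepsilon^2$, with $\hat r\le\varepsilon^8$. Then

$$\ell_0=\varepsilon^4\cos^2\theta,\qquad q_0/\sigma_0=\pm\varepsilon^{-3}\sin\theta\cos\theta,$$

so a subfamily is at rest at step $0$. Now repeat the nested selection in the proof of Theorem 3.3, using Lemma 4.3 in place of Lemma 3.2. ∎

For an example, let $n\ge3$, write $x=(\xi_1,\dots,\xi_n)$, and take

$$f(x)=\tfrac12\|x\|^2+\xi_1^3+\xi_2\xi_3(\xi_2+\xi_3-\xi_1)+8\|x\|^4.\tag{4.11}$$

The Hessian of the cubic part has norm at most $8\|x\|$. Every eigenvalue of $F'(x)$ is therefore at least $1-8\|x\|+32\|x\|^2\ge\frac12$, and $f$ is uniformly convex. Condition (4.1) holds with $b=e_3$, $v_1=e_1$ and $v_2=(e_1+e_2)/\sqrt2$. Thus both theorems apply to (4.11).

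## 5. Concluding Remarks.

Take $\eta_k=1/(k+1)$ in either theorem. The errors are $O(2^{-k})$, so the resulting run violates (1.3) for every lag $\nu$ at once. It also violates every estimate $Q_k=O(\|x_{k-\nu}-x^*\|^a)$ with $a>0$, and in particular its Q-order is one. For the methods (1.1), this answers the question about (1.3) in the negative, even for polynomials.

The closest earlier results are those of Liu, Li and Wen [8] and Xu and Hu [15], both for exact line searches. The first gives Q-order one for $n\ge2$. The second excludes the lag $\nu=2$ for $n=3$. Their functions are $C^\infty$ and agree with a quadratic to infinite order at the minimizer, so they are not analytic. Theorem 4.4 excludes every rate, and it does so for a generic function fixed in advance.

The restrictions on the dimension cannot be relaxed. For $n=1$ the unit step iteration is the secant method, for which $Q_k=O(\|x_{k-1}-x^*\|)$. The same estimate holds for exact line searches when $n=2$ (compare Powell [11]). Indeed, $Fx_k\perp s_{k-1}$ and $s_k\perp y_{k-1}$. In the coordinates of Section 2, the angle between the lines of $s_k$ and $Fx_k$ therefore equals that between $y_{k-1}$ and $s_{k-1}$, which is $O(\|x_{k-1}\|)$.

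Our theorems are consistent with the $n$-step quadratic convergence proved by Burmeister [2], and with the explicit superlinear bounds of Rodomanov and Nesterov [13] and Jin and Mokhtari [5]. Those results control products of the $Q_k$, and the slow steps constructed here can be very sparse. The theorems show that no corresponding bound holds for the individual ratios, even with a constant that depends on the run.

The starting data are specially chosen, and we make no claim that they have positive measure. Nor do the theorems apply to methods that gather curvature information away from the steps, for which estimates with a fixed lag are available [6].
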